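# On the expressivity of relational credal networks with coupled parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a relational credal network with coupled parameters, all groundings of a relation share one probability, known only to lie in an interval. Without coupling, a network on a finite domain specifies a polytope of distributions. We ask which credal sets coupling can specify. With real-valued assessments, the answer is: exactly the nonempty compact convex semialgebraic subsets of the probability simplex. For sets of strictly positive distributions, unary root relations and two individuals suffice. Among these sets, rational assessments give exactly those that are semialgebraic over the rationals and have a rational affine hull. We also let the domain grow. For a language that extends DLDiet, with evidence and real-valued assessments, the limiting credal sets are exactly the nonempty compact convex sets definable in the real exponential field.

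*Keywords:* Credal networks; Coupled parameters; Function-free first-order logic; Semialgebraic sets; O-minimality

## 1. Introduction

An assessment $\mathbb P(X(x)=1)\in[\alpha,\beta]$ can be read in two ways. Each individual may have its own probability in the interval, or all individuals may share a single unknown one. Cozman and Mauá [4] call these readings *decoupled* and *coupled*. The first produces strong extensions, which are polytopes. For the second, they give an example where an upper probability is attained in the interior of the interval, and they then turn to the complexity of inference.

That example suggests a question that, to our knowledge, has not been raised: *which credal sets can be specified by coupling?* One might expect a narrow class. The language cannot state an equation between parameters, which range freely over a box. Probabilities depend polynomially on these parameters, while the boundary of a convex semialgebraic set generally has no polynomial parametrization.

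We show that these features impose no restriction.

- With real assessments, coupled networks on finite domains specify exactly the nonempty compact convex semialgebraic sets of distributions (Theorem 6).
- If all distributions in the set are strictly positive, unary roots and two individuals suffice, whereas one individual gives only polytopes. For such sets we also determine exactly what rational assessments can specify (Theorem 8).
- For *sliced* networks with evidence and real assessments, the limits in growing domains are exactly the nonempty compact convex sets definable in the real exponential field. Rational assessments suffice if the set is definable without parameters and has a rational point. This includes Kullback–Leibler balls with rational centre and radius (Theorem 11).

These are results on expressivity, and we give no bounds on the size of the networks.

Section 2 collects background, and Section 3 develops the tools that replace constraints. Section 4 deals with fixed domains and Section 5 with growing ones. Related work is discussed in Section 6, and open questions in Section 7.

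## 2. Background: coupled networks, their credal sets, and some real geometry

Throughout, $\mathbb F$ is $\mathbb Q$ or $\mathbb R$, and $\Delta\subset\mathbb R^d$ is the simplex of distributions on $d$ outcomes. Norms and distances refer to the maximum norm.

### 2.1. Coupled networks

We use the framework of Ref. [4]. A network is a directed acyclic graph of relations. Each root carries an interval $[\alpha,\beta]\subseteq[0,1]$, and is *precise* if $\alpha=\beta$. Every other relation is defined from its parents in function-free first-order logic with equality (FFFO). Definitions may name individuals, as in Example 11 of that paper.

A network is *over* $\mathbb F$ if all endpoints lie in $\mathbb F$; Ref. [4] takes $\mathbb F=\mathbb Q$. It is *monadic* if all roots have arity at most one.

Fix the domain $\{1,\dots,N\}$ and select one value in each interval. The selection $\theta$ yields a distribution $\mathbb P_\theta$ in which the ground root atoms are independent, each true with the probability selected for its relation. The coupled semantics is the convex hull of all $\mathbb P_\theta$.

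Precise roots of arity zero can simulate any finite distribution with probabilities in $\mathbb F$: inspect them in order and stop at the first true one. We call this device a *die*.

### 2.2. The credal set specified by a network

Let $Y_1,\dots,Y_d$ be ground atoms of which exactly one is always true. We call its index the *outcome*. Let $\mathbf E$ be evidence with positive upper probability. The network *specifies* the set

$$\mathbb K_N=\text{closed convex hull of }\big\{(\mathbb P_\theta(Y_i\mid\mathbf E))_{i\le d}:\ \mathbb P_\theta(\mathbf E)>0\big\}\subseteq\Delta .$$

Conditioning a mixture gives a mixture of conditionals, so this is the closure of the conditional credal set of the outcome.

A set is *semialgebraic over* $\mathbb F$ if it is a Boolean combination of polynomial inequalities with coefficients in $\mathbb F$. By the Tarski–Seidenberg theorem, such sets are closed under first-order definitions.

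**Proposition 1.** *For a network over $\mathbb F$, the set $\mathbb K_N$ is semialgebraic over $\mathbb F$, and its affine hull is defined over $\mathbb F$.*

**Proof.** Each $\mathbb P_\theta(Y_i,\mathbf E)$ is a polynomial in $\theta$ with integer coefficients. Closure is first-order definable, and so is convex hull, by Carathéodory's theorem. Selections with coordinates in $\mathbb F$ are dense among those with $\mathbb P_\theta(\mathbf E)>0$, so their images span the affine hull. □

### 2.3. Real geometry

We use four published results.

**(G1)** A closed semialgebraic set over a real closed field is a finite union of sets $\{g_1\ge0,\dots,g_k\ge0\}$, for polynomials $g_j$ over that field [2, Theorem 2.7.2].

**(G2)** Let $Z$ be an irreducible variety over $\mathbb F$, and $g$ a nonzero regular function on $Z$. There are a smooth variety and a projective morphism from it to $Z$, both over $\mathbb F$, such that the morphism is an isomorphism over a dense open set and the pullback of $g$ has simple normal crossings [11,14].

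**(G3)** Every set definable in $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ is a projection of the zero set of a polynomial in $x,e^x$. If the definition has no parameters, the coefficients can be integers. Moreover, $\mathbb R_{\exp}$ is o-minimal [20]. In particular, a bounded definable function of $t$ converges as $t\to\infty$ [6].

**(G4)** Every function of $t$ definable in $\mathbb R_{\exp}$ is bounded, for large $t$, by some finite iterate of $\exp$ [7].

"Definable over $\mathbb F$" will mean definable in $\mathbb R_{\exp}$ with parameters from $\mathbb F$.

## 3. Specification without constraints

### 3.1. From polynomials to networks

A polynomial map $\Phi:[0,1]^m\to\Delta$ has, for each large $D$, a unique Bernstein expansion

$$\Phi(\theta)=\sum_{a\in\{0,\dots,D\}^m}q_a\prod_{l=1}^m\binom D{a_l}\theta_l^{a_l}(1-\theta_l)^{D-a_l}.$$

The coefficients $q_a$ satisfy every affine equation that $\Phi$ satisfies identically. The coefficients of the monomial $\theta^k$ are

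$$\prod_l\binom{a_l}{k_l}\Big/\binom D{k_l}.\tag{1}$$

Call $\Phi$ *admissible* if, for some $D$, all $q_a$ lie in $\Delta$. The following facts are standard.

**Lemma 2.** *Let $\Phi:[0,1]^m\to\Delta$ be a polynomial map over $\mathbb F$.*

*(a) If all coordinates of $\Phi$ are strictly positive on the cube, then all $q_a$ are strictly positive for large $D$.*

*(b) If each coordinate is zero, or a monomial times a polynomial that is strictly positive on the cube, then $\Phi$ is admissible.*

*(c) If $\Phi$ is admissible, then some monadic network over $\mathbb F$, without quantifiers or evidence, specifies the convex hull of its image for all large $N$.*

**Proof.** Expression (1) gives $q_a=\Phi(a/D)+O(1/D)$, which proves (a) and the same claim for any single positive polynomial. Nonnegativity of Bernstein coefficients is preserved by products and by raising $D$, which proves (b).

For (c), take unary roots $X_1,\dots,X_m$, each with interval $[0,1]$. Let $a_l$ count the true atoms among $X_l(1),\dots,X_l(D)$, and draw the outcome from a die with distribution $q_a$. The outcome has distribution $\Phi(\theta)$. □

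Two maps into a convex set can be *merged* into $t\Phi(\theta)+(1-t)\Phi'(\theta')$, where $t\in[0,1]$ is a new variable. The merged map takes values in the same set, covers both images, and is admissible if both maps are.

**Example 3.** Take one relation $X$ with interval $[0,1]$, and three individuals. Let $Y$ be true with probability $0,\frac12,1,\frac12$ when respectively $0,1,2,3$ of them satisfy $X$. Then $\mathbb P_\theta(Y)=\frac32\theta-\theta^3$, which ranges over $[0,\sqrt2/2]$.

The polynomial equals $\theta-\frac\theta2(2\theta^2-1)$, a Newton-type step for the equation $2\theta^2=1$. The network cannot impose this equation. However, violating it moves the probability only to second order, and in the harmless direction. □

### 3.2. Making violations harmless

To generalize the example, we first describe a set by nonsingular equations.

**Lemma 4.** *Let $K\subset\mathbb R^d$ be compact and semialgebraic over $\mathbb F$. There are a smooth variety $\mathcal M$, with components of possibly different dimensions, and a morphism $\pi$ to affine space, both over $\mathbb F$, such that $\mathcal M(\mathbb R)$ is compact and $\pi(\mathcal M(\mathbb R))=K$.*

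*If $\mathbb F=\mathbb R$, we can also require that every real point has regular local coordinates, vanishing at that point, in which each $\pi_i$ is zero or a monomial times a unit.*

**Proof.** By (G1), it suffices to treat a compact set $\{g_1\ge0,\dots,g_k\ge0\}$. If $\mathbb F=\mathbb Q$, the coefficients are real algebraic numbers. We replace each by a new variable, constrained by its minimal polynomial and a closed rational isolating interval.

Now replace each inequality $g\ge0$ by $g=s^2$, with $s$ a new variable. This gives a variety over $\mathbb F$ whose real points form a compact set projecting onto the given one.

Apply (G2) to each irreducible component, taking for $g$ the product of those among the first $d$ coordinates that do not vanish identically on it. The real points of the resolution form a compact set, because the morphism is projective. They cover all real points outside a subvariety of smaller dimension. Repeat on that subvariety, and take the disjoint union of the resolutions.

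For the last claim, a regular local ring is factorial. Hence each factor of a monomial times a unit is again of that form. □

**Lemma 5.** *Let $o$ be a real point of a smooth variety over $\mathbb F$. Let $\theta$ be local coordinates at $o$, and $v$ a vector of functions, all regular at $o$ and defined over $\mathbb F$. View $v$ as an analytic function of $\theta$. There are an analytic map $\zeta(\theta)$ and polynomials $\tilde v(\theta,z)$, $W(\theta,z)$ over $\mathbb F$ such that, near the base point $(\theta(o),\zeta(\theta(o)))$,*

$$\|\tilde v(\theta,z)-v(\theta)\|\le W(\theta,z),\qquad W(\theta,\zeta(\theta))=0 .$$

*If $v$ takes values in an affine subspace defined over $\mathbb F$, then $\tilde v$ can be chosen with values in it.*

**Proof.** Embed an affine neighbourhood of $o$ with coordinates $(\theta,z)$, where $z$ includes the entries of $v$. By the Jacobian criterion, the variety is given near $o$ by polynomial equations $f(\theta,z)=0$ over $\mathbb F$, as many as there are entries in $z$, with $j=\det\partial f/\partial z$ nonzero at $o$.

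Append a coordinate $w$ to $z$, and the equation $wj-1=0$ to $f$. The solutions near $o$ form a graph $z=\zeta(\theta)$. The new Jacobian $J=\partial f/\partial z$ has determinant $j^2$. So the polynomial matrix $G=w^2\operatorname{adj}J$ equals $J^{-1}$ on the graph.

Taylor's formula gives, uniformly near the base point,

$$f(\theta,z)=J(\theta,\zeta(\theta))\,(z-\zeta(\theta))+O(\|z-\zeta(\theta)\|^2).$$

Therefore $\|z-\zeta(\theta)\|=O(\|f\|)$, and $z-Gf=\zeta(\theta)+O(\|f\|^2)$.

Let $\tilde v$ consist of the entries of $z-Gf$ that correspond to $v$. If needed, compose it with an affine retraction onto the subspace. Take $W=C\sum_if_i^2$ for a large integer $C$. □

Errors will be absorbed by convexity. Suppose a convex set $T$ contains a point $v$, and contains the ball of radius $\eta$ around a point $c$ within its affine hull. For $e$ parallel to that hull,

$$0\le\omega\le1\ \text{ and }\ \|e\|\le\eta\omega\quad\Longrightarrow\quad(1-\omega)v+\omega c+e\in T.\tag{2}$$

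Indeed, for $\omega>0$ this point is a mixture of $v$ and $c+e/\omega$.

## 4. The expressivity of coupled networks on fixed domains

### 4.1. All convex semialgebraic sets

Moving towards a fixed interior point, as in Expression (2), is not enough when the set touches the boundary of $\Delta$. It would produce coordinates that vanish on a curved subset of the parameter box, and admissible maps have no such coordinates. So we apply Expression (2) to Taylor coefficients instead.

**Theorem 6.** *A nonempty set $K\subseteq\Delta$ is specified by a coupled network over $\mathbb R$ on some finite domain if and only if it is compact, convex and semialgebraic. In that case, a monadic network without quantifiers or evidence specifies $K$ on all sufficiently large domains.*

**Proof.** Necessity follows from Proposition 1.

To prove sufficiency, take $\pi:\mathcal M(\mathbb R)\to K$ from Lemma 4. Fix a real point $o$, with local coordinates $\theta=(\theta_1,\dots,\theta_m)$ as in that lemma, and write $\psi(\theta)$ for $\pi$ in these coordinates. We construct an admissible map with values in $K$ whose image contains $\psi([0,\varepsilon]^m)$ for some $\varepsilon>0$.

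This suffices. Changing the signs of the coordinates handles the other orthants at $o$. By compactness, finitely many such maps cover $K$. We then merge them and apply Lemma 2(c).

*Step 1: finitely many directions.* Expand $\psi=\sum_b\theta^b\psi_b$, with $\psi_b\in\mathbb R^d$. Each coordinate $\psi_i$ that is not identically zero equals $\theta^{a(i)}u_i(\theta)$ for a unit $u_i$. We have $u_i(0)>0$ because $\psi_i\ge0$.

The vectors $\theta^b\psi_b$ with $b\ne0$ generate a submodule of $\mathbb R[\theta]^d$, which is finitely generated. Choose $D\ge\max_i|a(i)|$ such that the indices in $B=\{b:0<|b|\le D\}$ suffice to generate it. Comparing coefficients of $\theta^b$ shows that, for $|b|>D$, the vector $\psi_b$ is a linear combination of vectors $\psi_{b'}$ with $b'\in B$ and $b'\le b$ coordinatewise.

Hence the tail $\sum_{|b|>D}\theta^b\psi_b$ is a combination of the vectors $\theta_l\theta^{b'}\psi_{b'}$, for $b'\in B$ and $l\le m$, with formal power series as coefficients. This tail has entries in the local ring of $\mathcal M$ at $o$. The completion $\mathbb R[[\theta]]$ is faithfully flat over that ring [15, Theorems 7.5 and 8.14], so the coefficients can be chosen in the local ring. Thus

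$$\psi(\theta)=L(\theta,v(\theta)),\qquad\text{where}\quad L(\theta,t)=\psi_0+\sum_{b\in B}t_b\,\theta^b\psi_b ,\tag{3}$$

and each $v_b$ is regular at $o$ with $v_b(0)=1$.

*Step 2: room in all these directions.* The set $T(\theta)=\{t\in\mathbb R^B:L(\theta,t)\in K\}$ is convex and contains $v(\theta)$. For $\lambda\in[0,1]^m$, write $\lambda\theta$ for the coordinatewise product. Evaluating Expression (3) at $\lambda\theta$ shows that, for small $\theta$,

$$\big(\lambda^bv_b(\lambda\theta)\big)_{b\in B}\in T(\theta).$$

The functions $1$ and $\lambda^b$, for $b\in B$, are linearly independent. So there are $|B|+1$ values of $\lambda$ for which the points $(\lambda^b)_{b\in B}$ are the vertices of a full-dimensional simplex. The corresponding points of $T(\theta)$ tend to these vertices as $\theta\to0$. Hence there is a ball, with centre $c$ and radius $\eta>0$, that lies in $T(\theta)$ for all small $\theta$.

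*Step 3: the polynomial map.* Apply Lemma 5 to $v$. Put $\omega=W/\eta$ and

$$\Phi(\theta,z)=L\big(\theta,\ (1-\omega)\tilde v+\omega c\big).$$

Near the base point we have $0\le\omega\le1$. Expression (2), applied to $T(\theta)$ with $e=(1-\omega)(\tilde v-v)$, gives $\Phi(\theta,z)\in K$. Moreover, $\Phi(\theta,\zeta(\theta))=\psi(\theta)$.

If $\psi_i$ is zero, then so is $\Phi_i$. Otherwise, the $i$th entry of $\psi_b$ vanishes unless $b\ge a(i)$, so $\Phi_i/\theta^{a(i)}$ is a polynomial. Its value at the base point is $u_i(0)>0$, because there the second argument of $L$ is $(1,\dots,1)$.

Choose a small box $Z$ around $\zeta(0)$ and a small $\varepsilon>0$, so that these properties hold on $[0,\varepsilon]^m\times Z$ and $\zeta([0,\varepsilon]^m)\subseteq Z$. After rescaling this box to a unit cube, $\Phi$ is admissible by Lemma 2(b). □

The merged map in this proof has image exactly $K$. Every bounded set has an affine copy inside a simplex, so we obtain a purely geometric statement.

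**Corollary 7.** *Every nonempty compact convex semialgebraic set is the image of a cube of some finite dimension under a real polynomial map.*

### 4.2. Two individuals, and rational assessments

On a domain with one individual, each root has a single grounding. The two semantics then coincide, and $\mathbb K_1$ is a polytope. Away from the boundary of the simplex, a second individual already gives everything.

**Theorem 8.** *Let $K\subseteq\Delta$ be a nonempty set of strictly positive distributions. The following are equivalent.*

*(a) Some coupled network over $\mathbb F$ specifies $K$ on some finite domain.*

*(b) $K$ is compact, convex and semialgebraic over $\mathbb F$, and its affine hull is defined over $\mathbb F$.*

*(c) Some monadic network over $\mathbb F$, without quantifiers or evidence, specifies $K$ on every domain with at least two individuals.*

**Proof.** Clearly (c) implies (a), and (a) implies (b) by Proposition 1.

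Assume (b), and let $A$ be the affine hull of $K$. Choose $c\in K\cap\mathbb F^d$ and a rational $\eta>0$ such that $K$ contains the ball of radius $\eta$ around $c$ within $A$.

*Step 1: a polynomial map over $\mathbb F$.* At each real point of the variety in Lemma 4, apply Lemma 5 to $v=\pi$, with $\tilde v$ taking values in $A$. Put $\omega=W/\eta$. By Expression (2), the polynomial $(1-\omega)\tilde v+\omega c$ maps a small rational box around the base point into $K$. Its image contains the image under $\pi$ of a neighbourhood of the point.

By compactness and merging, we get a polynomial map $\Phi$ over $\mathbb F$ from a cube $[0,1]^m$ onto $K$, with $m\ge1$. By Lemma 2(a), for some $D$ all its coefficients $q_a$ are strictly positive. They also lie in $A$. Fix a rational $\kappa\in(0,1]$ such that $q_a\pm\kappa(c-q_a)\in\Delta$ for all $a$.

*Step 2: the network.* Let $n\ge D+2$ be large. Replace each parameter $\theta_l$ by $n$ unrelated parameters $\theta_{l1},\dots,\theta_{ln}$, attached to unary roots $X_{li}$ with interval $[0,1]$. Using dice, generate the outcome as follows.

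1. Choose $l$ and distinct indices $i,i'$ uniformly. Set
$$s=\big(X_{li}(1)-X_{li'}(1)\big)\big(X_{li}(2)-X_{li'}(2)\big)\in\{-1,0,1\}.$$
2. For each $k\le m$, choose uniformly $D$ distinct roots among $X_{k1},\dots,X_{kn}$, avoiding $X_{li}$ and $X_{li'}$. Let $a_k$ count those that are true at individual $1$.
3. Draw the outcome from $q_a+\kappa s(c-q_a)$.

Given $l,i,i'$, the variable $s$ has mean $(\theta_{li}-\theta_{li'})^2$ and is independent of $a$. So the outcome has distribution

$$\Psi=U+\kappa\operatorname*{avg}_{l,\ i\ne i'}\,(\theta_{li}-\theta_{li'})^2\,(c-U_{lii'}),\tag{4}$$

where $U$ is the mean of $q_a$, and $U_{lii'}$ is its mean given $l,i,i'$.

By Expression (1) and symmetry, $U$ is obtained from $\Phi$ by replacing each power $\theta_l^k$ by the average product of $k$ distinct copies $\theta_{li}$. The same holds for $U_{lii'}$, with two copies removed. In particular, $\Psi=\Phi$ when the copies of each parameter agree. It remains to show that $\Psi\in K$ when they do not.

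*Step 3: disagreement is harmless.* Let $\bar\theta_l$ and $\sigma_l^2$ be the mean and variance of the $n$ copies of $\theta_l$. Implied constants below may depend on $\Phi$, $D$ and $\kappa$, but not on $n$ or on the parameters.

The deviations $\delta_i=\theta_{li}-\bar\theta_l$ sum to zero. Their power sums of order at least two have absolute value at most $n\sigma_l^2$. By Newton's identities, for $2\le j\le D$ their $j$th elementary symmetric polynomial $e_j(\delta)$ is a fixed combination of products of between $1$ and $j/2$ such power sums. Hence $e_j(\delta)=O(n^{j/2}\sigma_l^2)$.

The average product of $k$ distinct copies is therefore

$$\sum_{j=0}^k\binom kj\,\bar\theta_l^{\,k-j}\,\frac{e_j(\delta)}{\binom nj}=\bar\theta_l^{\,k}+O(\sigma_l^2/n).$$

Put $\omega=\kappa\operatorname{avg}_{l,\,i\ne i'}(\theta_{li}-\theta_{li'})^2$. Then $\frac\kappa m\sum_l\sigma_l^2\le\omega\le1$, and so $U=\Phi(\bar\theta)+O(\omega/n)$. Removing two copies changes a mean by $O(1/n)$, so also $U_{lii'}=\Phi(\bar\theta)+O(1/n)$.

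Expression (4) becomes

$$\Psi=(1-\omega)\Phi(\bar\theta)+\omega c+e,\qquad\|e\|=O(\omega/n).$$

The vector $e$ is parallel to $A$, since $\Psi$, $\Phi(\bar\theta)$ and $c$ lie in $A$. For large $n$, Expression (2) gives $\Psi\in K$. □

For instance, any ellipsoid with a rational equation that is full-dimensional in $\Delta$ and avoids its boundary can be specified exactly with rational assessments and two individuals. There are also compact convex semialgebraic sets that have no semidefinite representation [18]. By Theorem 8, affine copies of them occur in monadic networks over $\mathbb R$ with two individuals.

### 4.3. The boundary of the simplex

Theorem 8 cannot simply be extended to sets that touch the boundary.

**Proposition 9.** *Let $d=3$, and consider networks without evidence.*

*(a) No monadic network over $\mathbb R$ specifies $\{p\in\Delta:p_2\ge p_1^{N+1}\}$ on a domain of size $N$.*

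*(b) The convex set $\{p\in\Delta:p_3\ge(p_1-\sqrt2/2)^2\}$ is full-dimensional and semialgebraic over $\mathbb Q$, but no network over $\mathbb Q$ specifies it.*

**Proof.** For (a), suppose there is such a network, and write each parameter as $\alpha(1-t_l)+\beta t_l$ with $t_l\in[0,1]$. Each outcome probability $\Phi_i$ is then a nonnegative combination of terms $\mu_a=\prod_lt_l^{a_l}(1-t_l)^{N-a_l}$.

Let $\mu_a$ occur in $\Phi_1$. At $t=a/N$ we have $\Phi_1>0$, and hence $\Phi_2>0$. So $\Phi_2$ has a term $\mu_{a'}$ with $a'_l=a_l$ whenever $a_l\in\{0,N\}$. Comparing factors gives $\mu_{a'}\ge\mu_a^N$ on the whole cube.

There are finitely many terms, so $\Phi_2\ge C\Phi_1^N$ for some $C>0$. This inequality passes to the convex hull. It fails at $(t,\,t^{N+1},\,1-t-t^{N+1})$ for small $t>0$.

For (b), such a network would have a selection with $\mathbb P_\theta(Y_3)=0$. Whether this probability vanishes depends only on which parameters equal $0$ and which equal $1$. So it also vanishes at a rational selection. But the only point of the set with $p_3=0$ is irrational. □

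## 5. The expressivity of coupled networks on growing domains

The $N$-prisoners problem of Ref. [4] already leaves semialgebraic geometry in the limit. If the governor's coin has interval $[0,1]$, the upper probability that exactly one prisoner is executed is $(1-1/N)^{N-1}$, which tends to $1/e$.

Call a definition $C(x)\Leftrightarrow\varphi(x)$ *local* if $x$ is not quantified in $\varphi$ and every atom of $\varphi$ has one of the forms

- $X(x)$, for a unary root $X$;
- $r(x,y)$, for a binary root $r$;
- $y=y'$,

where $y,y'$ are variables other than $x$.

A network is *sliced* if all its relations have arity at most two, and binary relations are roots that occur only in local definitions. The remaining definitions are arbitrary FFFO formulas. Outcomes and evidence must use relations of arity at most one. The language DLDiet of Ref. [4] is sliced: its axiom $C(x)\Leftrightarrow\exists y:r(x,y)$ is local.

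Write $H(y)=-y\log y$, with $H(0)=0$, and apply $H$ to vectors coordinatewise. We need a description of definable sets that tolerates small errors, even though witnesses may be unbounded.

**Lemma 10.** *Let $K\subseteq\Delta$ be nonempty, compact and definable over $\mathbb F$. There are a sum of squares $g(p,y,w)$ over $\mathbb F$ and a monic monomial $h(y)$ such that, with $y$ ranging over a unit cube:*

*(a) for every $p\in K$, some $y$ has $g(p,y,H(y))=0$ and $h(y)>0$;*

*(b) for every $\varepsilon>0$ there is $\delta>0$ such that, for $p\in\Delta$, the conditions $h(y)>0$ and $g(p,y,H(y))\le\delta h(y)$ imply $\operatorname{dist}(p,K)<\varepsilon$.*

**Proof.** Start from (G3). By adding variables equal to the entries of $p$, we may assume that only quantified variables are exponentiated. Write each of them as $\log y'-\log y''$, with $y',y''\in(0,1]$. Use $\log y=-H(y)/y$, clear denominators, and sum squares. This gives a sum of squares $g_0$ with

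$$K=\{p\in\Delta:\ g_0(p,y,H(y))=0\text{ for some }y\in(0,1]^n\}.$$

Put $h_0=y_1\cdots y_n$. For $s\in(0,1]$, let $\mu(s)$ be the minimum of $1$ and of the values $g_0(p,y,H(y))$ with $\operatorname{dist}(p,K)\ge s$ and $h_0(y)\ge s$. The function $\mu$ is definable, and it is positive by compactness.

Let $\tau(s)=e^{-1/s}$. Applying (G4) to $1/\mu(1/t)$ gives a $k$ such that $\mu(s)\ge\tau^k(s)$ for small $s$, where $\tau^k$ is the $k$th iterate.

Append $s_0,\dots,s_k$ to the variables $y$, and define

$$g=g_0+(h_0-2s_0)^2+\sum_{j<k}\big(s_jH(s_{j+1})-2s_{j+1}\big)^2,\qquad h=(s_0\cdots s_k)^2 .$$

For (a), take a witness for $g_0$, and set $s_0=h_0/2$ and $s_{j+1}=e^{-2/s_j}$.

For (b), choose $s^*\in(0,\min(\varepsilon,1)]$ with $\mu\ge\tau^k$ on $(0,s^*]$, and take $0<\delta<\mu(s^*)$. Suppose $h>0$, $g\le\delta h$ and $\operatorname{dist}(p,K)\ge\varepsilon$.

Each displayed square is at most $h$, and $h\le s_j^2$ for every $j$. This gives $h_0\ge s_0$ and $s_{j+1}\le\tau(s_j)$, so $s_k\le\tau^k(s_0)$.

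If $s_0\le s^*$, then $g\ge\mu(s_0)\ge\tau^k(s_0)\ge s_k\ge h$. If $s_0>s^*$, then $g\ge\mu(s^*)\ge\mu(s^*)h$. Both cases contradict $g\le\delta h$. □

**Theorem 11.** *(a) Take a sliced network over $\mathbb F$, with fixed outcomes and fixed evidence whose upper probability is positive for infinitely many $N$. Then $\mathbb K_N$ converges in the Hausdorff metric to a nonempty compact convex set definable over $\mathbb F$.*

*(b) Conversely, every compact convex set $K\subseteq\Delta$ that is definable over $\mathbb F$ and meets $\mathbb F^d$ is such a limit.*

*In particular, the limits of sliced networks over $\mathbb R$ are exactly the nonempty compact convex subsets of $\Delta$ definable in $\mathbb R_{\exp}$.*

**Proof of (a).** Consider first $N$ individuals with independent types, drawn from a finite distribution $\nu$, together with finitely many independent bits. Take a sentence about them with quantifier rank $R\ge1$ that names $k$ individuals. Its truth depends only on the bits, the types of the named individuals, and the number of other individuals of each type, truncated at $R$.

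Write "at least $R$" as the complement of the cases $0,\dots,R-1$. For large $N$, the probability of the sentence becomes a fixed integer combination of terms

$$P\cdot(N-k)(N-k-1)\cdots(N-k-j+1)\prod_{t\in S}\frac{\nu_t^{j_t}}{j_t!}\cdot\Big(1-\sum_{t\in S}\nu_t\Big)^{N-k-j}.\tag{5}$$

Here $S$ is a set of types, $j=\sum_{t\in S}j_t$, and $P$ is the probability of given values for the bits and the named types.

We use this twice. For a fixed individual $x$, a local definition is such a sentence: the type of $y$ is the vector of atoms $r(x,y)$, and the bits are the atoms $X(x)$. This gives the joint distribution $\nu(N,\theta)$ of the unary roots and locally defined relations at $x$. These vectors are independent across individuals, because they depend on disjoint sets of root atoms. A second use of Expression (5) then gives each $\mathbb P_\theta(Y_i,\mathbf E)$.

Replace $N$ by a real variable $t$, and the base of each variable power by its absolute value. We obtain a vector $F(t,\theta)$, definable over $\mathbb F$, that agrees with these probabilities at large integers. Let $\mathbb K_t$ be the closed convex hull of the normalizations of those $F(t,\theta)$ that are nonnegative and nonzero. This definable family extends $\mathbb K_N$. By o-minimality, it is nonempty for all large $t$.

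By (G3), $\operatorname{dist}(p,\mathbb K_t)$ converges for every $p\in\Delta$. These functions are 1-Lipschitz, so convergence is uniform. The zero set of the limit function is definable over $\mathbb F$, and by compactness it is the Hausdorff limit of the $\mathbb K_t$. It is therefore nonempty and convex.

**Proof of (b).** Fix $c\in K\cap\mathbb F^d$, and take $g,h$ from Lemma 10. All imprecise roots below have interval $[0,1]$.

*Step 1: producing $H$.* For each variable $y_i$, take a binary root $r_i$ with parameter $\rho_i$. Define locally the relations "$x$ has no $r_i$-successor" and "$x$ has exactly one $r_i$-successor". Their probabilities are

$$y_i=(1-\rho_i)^N,\qquad w_i=N\rho_i(1-\rho_i)^{N-1}.$$

From $\rho\le-\log(1-\rho)\le\rho/(1-\rho)$ we get, for $N\ge2$,

$$0\le w_i-H(y_i)\le N\rho_i^2(1-\rho_i)^{N-1}\le4/N.\tag{6}$$

Add unary roots $V_1,\dots,V_{d-1}$ with parameters $v$, and a unary root $\Gamma$ with parameter $\gamma$. Let $p(v)$ be the distribution of the least $i$ such that $V_i(1)$ is true, taken to be $d$ if there is none. This is a polynomial map onto $\Delta$.

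*Step 2: equations as events.* We wish to enforce

$$g(p(v),y,w)=0,\qquad\gamma-h(y)=0.\tag{7}$$

For each variable $u$ among $v,y,w,\gamma$, add enough unary roots with parameters $u^{(1)},u^{(2)},\dots$. Replace each power $u^k$ in Expression (7) by $u^{(1)}\cdots u^{(k)}$, and add the equations $u^{(l)}-u=0$.

Call the resulting left-hand sides $e_1,\dots,e_M$. Each is the expectation of a function of the unary atoms at a single individual. After multiplying by a rational constant in $(0,1]$, this function takes values in $[-1,1]$. Using precise unary roots, one for each required probability, we can therefore define relations $C_j^+(x)$ and $C_j^-(x)$ with probabilities $(1+e_j)/2$ and $(1-e_j)/2$. Each of these relations is independent across individuals.

*Step 3: evidence and outcome.* Take a fresh unary root $Z$ with probability $1/2$. A fair die selects either the main branch or one of $2M$ branches $(j,\pm)$.

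- In the main branch, the evidence says that $\Gamma(1)\wedge\Gamma(2)$ holds and exactly one individual satisfies $Z$. This has probability $N2^{-N}\gamma^2$. The outcome is read from the atoms $V_i(1)$, and has distribution $p(v)$.
- In branch $(j,\pm)$, the evidence says $\forall x:C_j^\pm(x)$. This has probability $2^{-N}(1\pm e_j)^N$. The outcome is drawn from a fresh die with distribution $c$.

A single definition of arity zero expresses this evidence, and the network is sliced. The conditional distribution of the outcome is

$$\frac{A\,p(v)+S\,c}{A+S},\qquad A=N\gamma^2,\qquad S=\sum_j\big[(1+e_j)^N+(1-e_j)^N\big]\ge1.\tag{8}$$

*Step 4: all of $K$ is approached.* Let $p\in K$, and take $y$ from Lemma 10(a). Choose $v$ with $p(v)=p$, and set $\rho_i=1-y_i^{1/N}$ and $\gamma=h(y)>0$. Set the copies of $w_i$ to $H(y_i)$, and all other copies to their originals.

By Expression (6), every $|e_j|$ is at most $4/N$. So $S$ stays bounded while $A\to\infty$, and Expression (8) tends to $p$. As $K$ is compact, $\sup_{p\in K}\operatorname{dist}(p,\mathbb K_N)\to0$.

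*Step 5: nothing else is approached.* Fix $\varepsilon>0$, and suppose some selection puts Expression (8) at distance at least $\varepsilon$ from $K$. Since $K$ is convex and contains $c$, this distance is at most $\frac A{A+S}\operatorname{dist}(p(v),K)$. Both factors are at most one, so both are at least $\varepsilon$. Consequently,

$$\gamma\ge\sqrt{\varepsilon/N},\qquad(1+|e_j|)^N\le S\le N/\varepsilon .$$

Thus every $e_j$ is $O(N^{-1}\log N)$, with a constant independent of the selection. Polynomials are Lipschitz on cubes. Together with Expression (6), this gives

$$g(p(v),y,H(y))=O(N^{-1}\log N),\qquad h(y)\ge\sqrt{\varepsilon/N}-O(N^{-1}\log N).$$

For $N$ beyond a bound that depends only on $\varepsilon$ and the network, Lemma 10(b) yields $\operatorname{dist}(p(v),K)<\varepsilon$, a contradiction. The closed $\varepsilon$-neighbourhood of $K$ is convex, so it contains $\mathbb K_N$ for all such $N$. □

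**Example 12.** Take a strictly positive rational distribution $q$ and a rational $r>0$. The Kullback–Leibler ball $\{p\in\Delta:\sum_ip_i\log(p_i/q_i)\le r\}$ is compact, convex and definable over $\mathbb Q$, and it contains $q$. So it is the limiting credal set of a sliced network with rational assessments. The same holds for $\{p\in\Delta:\sum_iH(p_i)\ge r\}$, for rational $r\le\log d$. Neither network mentions a logarithm or any constraint between its parameters. □

## 6. Related literature: coins, penalties, and polynomial images

Coupling appears as a homogeneity assumption in the work of Cozman and Polastro [5]. The expressivity result closest to ours is in Section 3.3 of Ref. [4], which encodes every strong extension over binary variables. Antonucci and Zaffalon [1] represent non-separately specified networks through decision nodes. Both results concern finitely many extreme points.

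The simulation of polynomials in Lemma 2 belongs to the theory of Bernoulli factories [13,16,17]. That theory prescribes a function of unknown biases, whereas we prescribe only its range. Polynomial inequalities have been encoded in parametric Markov models to prove hardness results [12]. There it is enough to preserve a sign, so shifting and rescaling are harmless. Every nonempty compact semialgebraic subset of a cube is a projection of the equilibria of a finite game [19], but there the equilibrium conditions supply the constraints that our networks lack.

Fernando and Ueno [8] represent convex polyhedra and many other compact sets as polynomial images of balls. Carbone and Fernando [3] characterize the images of balls under the larger class of Nash maps. Corollary 7 covers all compact convex semialgebraic sets by polynomial maps, but gives no control over the dimension of the source. We have not seen it stated before.

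Several of our ingredients are classical. The implicit description in Lemma 5 is that of Artin and Mazur (see Ref. [2, Section 8.4]). Combining a first-order correction with a quadratic penalty is the idea behind Fletcher's exact penalty functions [9]. The polynomial $U$ in Theorem 8 is a polar form, or blossom, of $\Phi$. Counting types up to the quantifier rank, as in Expression (5), is standard for monadic probabilities [10].

## 7. Conclusion

Sharing a parameter among individuals takes credal networks from polytopes to all compact convex semialgebraic sets, when real assessments are allowed. For strictly positive distributions, the whole change occurs between one individual and two. Growing domains then take sliced networks to the convex sets definable in the real exponential field.

Some questions remain open. We have not characterized the sets that touch the boundary of the simplex and can be specified with rational assessments on a fixed domain. Proposition 9(b) shows that, at least without evidence, further arithmetic conditions arise. We also do not know whether Theorem 11(b) needs binary roots. Finally, our constructions rely on compactness, and it would be useful to bound the number of parameters needed for a given credal set.
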